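# Tree approximation of cartoon images at the exact rate with shearlets of variable length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grohs showed that $C^2$ cartoon images can be approximated in $L_2$ by trees of $n$ shearlets with error $O(n^{-1+\varepsilon})$. Without the tree constraint, the standard bound for curvelets and shearlets is $O(n^{-1}(\log n)^{3/2})$. We enlarge a band-limited shearlet frame by shortened, weighted shearlets. This gives one fixed Parseval frame, indexed by a tree of bounded degree, whose tree approximation error is $O(n^{-1})$. No dictionary indexed by a rooted tree of bounded degree has a better order. The approximants are obtained by hard thresholding in a subsystem that depends on $n$ but not on the image. With at most $K$ lengths per scale, the frame elements can be kept bounded below in norm, and the loss is at most the power $3/2$ of a $K$-fold iterated logarithm. As an application we obtain a transform coder with distortion $O(1/M)$ for $M$ bits, which is the optimal order.

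**Contents**

1. Introduction (1.1 Outline; 1.2 Notation)
2. Preliminaries (2.1 Cartoon Images; 2.2 Shearlets)
3. The Optimality Result (3.1 Tree Approximation for other Systems; 3.2 A Single Sparse Expansion)
4. Applications in Image Coding

## 1 Introduction

Bivariate functions that are $C^2$ away from a $C^2$ curve are a standard model for images with edges. The benchmark for approximating them in $L_2$ with $n$ terms is an error of order $n^{-1}$ [5]. Methods that adapt their building blocks to the edge, such as bandelets [14] and surflets [3], reach this order. Candès and Donoho [2] discovered that thresholding in a fixed curvelet frame gives the error $O(n^{-1}(\log n)^{3/2})$. The same bound holds for band-limited [9] and compactly supported [13] shearlets. It is the best published bound for such frames that we know of, and it is the one quoted in recent work such as [1].

For coding, the positions of the retained coefficients must also be stored. This is cheap if they form a tree, a fact that Cohen, Dahmen, Daubechies and DeVore [4] used to build optimal wavelet encoders. Grohs [7] carried their approach over to shearlets. His main theorem gives the tree approximation rate $n^{-1+\varepsilon}$ for every $\varepsilon>0$, and his encoders lose the same $\varepsilon$.

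Our aim is to remove the loss altogether. The main result, Theorem 7, gives a fixed Parseval frame of shearlet type whose worst-case tree approximation error is of exact order $n^{-1}$. We prove three further results.

- With at most $K$ lengths per scale, the tree rate is at most $n^{-1}(\log\cdots\log n)^{3/2}$, with $K$ logarithms (Theorem 16). The case $K=1$ is an ordinary band-limited shearlet frame.
- In the full frame, each cartoon image has one expansion whose $n$-th largest coefficient is $O(n^{-3/2})$ and whose truncations to nested trees converge at the rate $n^{-1}$ (Theorem 17).
- Uniform quantization and tree coding give the optimal order of distortion (Theorem 18). The surflet coders of [3] have optimal order for piecewise constant functions and near-optimal order for piecewise smooth ones.

The mechanism is as follows. At accuracy $2^{-m}$, the usual estimates allow $2^m$ shearlets at each of about $m$ scales, mostly shearlets that cross the edge obliquely. Shortening the shearlets of scale $j$ by a factor $2^a$ lowers this bound to $2^{m-2a/3}$. The price is that about $2^{j+a}$ of them are needed along the edge. For $a\approx\min\{j,(m-j)/2\}$ both counts sum over $j$ to $O(2^m)$.

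Shearlets whose anisotropy is chosen separately at each scale are not new. They are the universal shearlets of Genzel and Kutyniok [6], which build on [11]; see [8, 15] for fixed non-parabolic scalings. Our building blocks are a variant of these. What we add is the coupling of the anisotropy to the target accuracy, a common tree for all anisotropies, and the estimates.

The rate $n^{-1}$ is proved for the enlarged frame, whose weights are not bounded below, and not for the classical shearlet frame. Our approximants are not truncations of the canonical expansion in the whole enlarged frame. We treat only band-limited systems, and we do not claim that the bounds for finite $K$ are sharp.

### 1.1 Outline

Section 2 introduces the image class, the frames and their tree. Section 3 proves the main theorem and then treats frames with boundedly many lengths per scale and the single sparse expansion. Section 4 constructs the encoder.

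### 1.2 Notation

We write $X\lesssim Y$ if $X\le CY$, and $X\sim Y$ if also $Y\lesssim X$. Constants may depend on the parameters of the image class, on fixed window functions, on orders of decay or differentiation, and on the numbers $K$ and $D$ where these occur. They never depend on the image or on an index. We use $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$. The cardinality of a set $E$ is $|E|$, and $\lfloor\cdot\rfloor$ acts on vectors componentwise.

## 2 Preliminaries

### 2.1 Cartoon Images

Fix $\nu,P_0>0$. We consider domains $B\subset[0,1]^2$ bounded by a simple closed $C^2$ curve with curvature at most $\nu$ in modulus and length at most $P_0$. We assume that such domains exist. The class of *cartoon images* is

$$\mathcal F:=\{f_0+f_1\chi_B:\ B\text{ as above},\ \operatorname{supp}f_i\subset[0,1]^2,\ \|f_i\|_{C^2}\le1\},$$

where the $f_i$ are real and $\|f\|_{C^2}=\sum_{|\alpha|\le2}\|D^\alpha f\|_\infty$. The star-shaped domains of bounded curvature in [7] have uniformly bounded perimeter, so they are included for suitable $P_0$.

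For $f\in\mathcal F$, let $\gamma$ be a $P$-periodic arclength parametrization of $\partial B$. Then $|\gamma''|\le\nu$. Since a closed curve has total curvature at least $2\pi$, we have $2\pi/\nu\le P\le P_0$.

### 2.2 Shearlets

A system $(\varphi_\lambda)$ is a *Parseval frame* of $L_2(\mathbb R^2)$ if $\sum|\langle f,\varphi_\lambda\rangle|^2=\|f\|_2^2$ for all $f$. In that case $f=\sum\langle f,\varphi_\lambda\rangle\varphi_\lambda$, and $\|\sum c_\lambda\varphi_\lambda\|_2\le\|c\|_{\ell_2}$ for every $c\in\ell_2$.

Fix smooth radial Meyer windows $\Phi,W\ge0$, supported in $\{|\xi|\le\frac1{16}\}$ and $\{\frac1{32}\le|\xi|\le\frac14\}$ respectively, with

$$\Phi(\xi)^2+\sum_{j\ge0}W(4^{-j}\xi)^2=1.$$

Fix also a smooth even $v\ge0$, supported in $[-1,1]$ and nonincreasing on $[0,1]$, with $\sum_{l\in\mathbb Z}v(\cdot-l)^2=1$.

For integers $0\le a\le j$ put $b=j-a$ and define the *layer*

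$$\Lambda_{j,a}:=\{\lambda=(j,a,l,k,d):\ -2^b\le l<2^b,\ k\in\mathbb Z^2,\ d\in\{0,1\}\}.$$

Let $\tau_\lambda=2^{-b}l\in[-1,1]$. For $d=0$ set

$$A_\lambda:=\begin{pmatrix}1&l\\0&1\end{pmatrix}\begin{pmatrix}4^j&0\\0&2^{j+a}\end{pmatrix},\qquad\text{so that}\qquad A_\lambda x=\big(4^j(x_1+\tau_\lambda x_2),\,2^{j+a}x_2\big).$$

For $d=1$ the two coordinates exchange their roles, here and in all that follows. We write out only the case $d=0$. Note that $\|A_\lambda\|\lesssim4^j$ and $\|A_\lambda^{-1}\|\lesssim2^{-j-a}$. Put $x_\lambda:=A_\lambda^{-1}k$.

The angular windows of the layer are

$$V_{l,0}(\xi)=v\big(2^b\xi_2/\xi_1-l-\tfrac12\big),\qquad V_{l,1}(\xi)=v\big(2^b\xi_1/\xi_2-l-\tfrac12\big),\qquad Z_b=\sum_{l,d}V_{l,d}^2 .$$

Since $v^2\ge\frac12$ on $[-\frac12,\frac12]$, we have $\frac12\le Z_b\le2$ away from the origin. Define

$$U_\lambda:=W(4^{-j}\cdot)\,V_{l,d}\,Z_b^{-1/2},\qquad \hat\psi_\lambda:=U_\lambda(A_\lambda^T\cdot),\qquad \sigma_\lambda:=2^{(3j+a)/2}\psi_\lambda(A_\lambda\cdot-k).$$

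The function $\sigma_\lambda$ is real. It is concentrated near $x_\lambda$, with width $4^{-j}$ and length $2^{-j-a}$. Thus $a=0$ gives shearlets and $a=j$ gives isotropic wavelets. At the coarsest scale we put $\Lambda_{-1}:=\mathbb Z^2$, $\hat\sigma_k(\xi):=\Phi(\xi)e^{-2\pi ik\cdot\xi}$ and $x_k:=k$.

**Definition 1.** A family of functions is *uniform* if their Fourier transforms are supported in

$$\Omega=\{\tfrac1{64}\le|\omega_1|\le\tfrac14,\ |\omega_2|\le\tfrac38\}$$

and are uniformly bounded in $C^r$ for each $r$.

A uniform family is bounded in the Schwartz space. It stays uniform under differentiation and under the Fourier multiplier $\partial_1^{-1}$.

**Lemma 2.** *The $\psi_\lambda$ with $d=0$ form a uniform family, and $\|\sigma_\lambda\|_2\sim1$. For $0\le a\le j$ and $g\in L_2$,*

$$\sum_{\lambda\in\Lambda_{j,a}}\langle g,\sigma_\lambda\rangle\sigma_\lambda=\Pi_jg,\qquad\text{where}\quad\widehat{\Pi_jg}:=W(4^{-j}\cdot)^2\hat g.\tag{1}$$

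*Proof.* Let $\xi=A_\lambda^T\omega=4^j(\omega_1,\tau_\lambda\omega_1+2^{-b}\omega_2)$ and $z=\omega_2/\omega_1$. Then $V_{l,0}(\xi)=v(z-\frac12)$ and $\xi_2/\xi_1=2^{-b}(l+z)$. On the support of $\hat\psi_\lambda$ we therefore have $|z|\le\frac32$ and $|\xi_2/\xi_1|\le\frac32$. Hence $|\xi_1|\ge|\xi|/2$ and $\omega\in\Omega$.

The factors $W$ and $V_{l,0}$ have uniformly bounded derivatives in $\omega$ on $\Omega$. At any point at most four terms of $Z_b$ are nonzero. Those with $d=0$ are translates of $v^2$ in the variable $z$. Those with $d=1$ vanish unless $|\xi_2/\xi_1|\ge\frac23$, and there all $z$-derivatives of positive order of $2^b\xi_1/\xi_2=4^b/(l+z)$ are uniformly bounded. This proves uniformity. The norms are bounded below because $V_{l,0}^2/Z_b\ge\frac14$ for $0\le z\le1$ and $W$ is radial and nonzero.

As $\Omega\subset(-\frac12,\frac12)^2$, expansion in a Fourier series shows that the sum over $k$ in (1) has Fourier transform $U_\lambda^2\hat g$. Summing over $l$ and $d$ gives (1). $\square$

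The right side of (1) does not depend on $a$. We may therefore use any layer, or any weighted mixture of layers, at each scale.

**Definition 3.** A sequence $\mathcal A=(\mathcal A_j)_{j\ge0}$ with $0\in\mathcal A_j\subset\{0,\dots,j\}$ is *admissible* if, for $j\ge1$ and $a\in\mathcal A_j$, at least one of $a$ and $a-1$ lies in $\mathcal A_{j-1}$. Its index set is

$$\Lambda(\mathcal A):=\Lambda_{-1}\cup\bigcup_{j\ge0}\bigcup_{a\in\mathcal A_j}\Lambda_{j,a}.$$

Given weights $w_{j,a}>0$ with $\sum_{a\in\mathcal A_j}w_{j,a}^2=1$, put $\varphi_\lambda:=w_{j,a}\sigma_\lambda$ on $\Lambda_{j,a}$ and $\varphi_k:=\sigma_k$ on $\Lambda_{-1}$. We denote this system by $\Sigma(\mathcal A)$.

By (1), $\Sigma(\mathcal A)$ is a Parseval frame. The choice $\mathcal A_j=\{0\}$ is a smooth band-limited version of the usual cone-adapted shearlet frame. The *full frame* $\Sigma(\mathcal A^\infty)$ is given by

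$$\mathcal A^\infty_j=\{0,\dots,j\},\qquad w_{j,a}^2=2^{-a-1}\ \ (a<j),\qquad w_{j,j}^2=2^{-j}.$$

**Definition 4.** The *parent* of $\lambda=(j,a,l,k,d)\in\Lambda(\mathcal A)$ with $j\ge1$ is $\lambda'=(j-1,a',l',k',d)$, where

$$(a',l')=\begin{cases}(a,\lfloor l/2\rfloor)&\text{if }a\in\mathcal A_{j-1},\\(a-1,l)&\text{otherwise,}\end{cases}\qquad k'=\lfloor A_{\lambda'}x_\lambda\rfloor .$$

(The matrix $A_{\lambda'}$ does not involve $k'$.) The parent of $\lambda\in\Lambda_{0,0}$ is $x_\lambda\in\mathbb Z^2=\Lambda_{-1}$. The parent of $k\in\Lambda_{-1}\setminus\{0\}$ is obtained by moving the first nonzero coordinate of $k$ one step towards $0$. A *tree* is a subset of $\Lambda(\mathcal A)$ that is closed under taking parents. The smallest tree containing a set $E$ is denoted by $\overline E$.

For $\mathcal A_j=\{0\}$ this is the shearlet tree of [7], except that we also join the coarsest indices to the single root $0$. This only makes the tree constraint stronger.

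**Lemma 5.** *Every index has at most $32$ children. If $\lambda'\in\Lambda_{j',a'}$ is an ancestor of $\lambda\in\Lambda_{j,a}$, then $a-(j-j')\le a'\le a$ and*

$$|\tau_\lambda-\tau_{\lambda'}|\le2^{a'-j'},\qquad\|A_{\lambda'}A_\lambda^{-1}\|\lesssim2^{j'-j},\qquad|A_{\lambda'}(x_\lambda-x_{\lambda'})|\lesssim1.\tag{2}$$

*All ancestors $\lambda'$ of $\lambda$, including those in $\Lambda_{-1}$, satisfy $|x_{\lambda'}|\lesssim1+|x_\lambda|$.*

*Proof.* In the first case of Definition 4, two values of $l$ belong to a given $l'$, and $A_\lambda A_{\lambda'}^{-1}$ is an integer matrix of determinant $8$. In the second case there is one value of $l$, and $A_\lambda=4A_{\lambda'}$. Each case thus gives at most $16$ children. An index in $\Lambda_{-1}$ has at most $8$.

The bounds on $a'$ are clear, and $\tau_{\lambda'}$ is $\tau_\lambda$ rounded down to a multiple of $2^{a'-j'}$. The matrix $A_{\lambda'}A_\lambda^{-1}$ is triangular with entries

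$$4^{j'-j},\qquad 4^{j'}2^{-j-a}(\tau_{\lambda'}-\tau_\lambda),\qquad 2^{j'+a'-j-a},$$

each of modulus at most $2^{j'-j}$. Let $\lambda_i$ be the ancestor at scale $i$, with $\lambda_j=\lambda$. Then $A_{\lambda_i}(x_{\lambda_{i+1}}-x_{\lambda_i})\in[0,1)^2$, so $|A_{\lambda'}(x_\lambda-x_{\lambda'})|\lesssim\sum_{i\ge j'}2^{j'-i}\lesssim 1$. The last claim follows because $\|A_{\lambda'}^{-1}\|\lesssim1$ and passing to a parent within $\Lambda_{-1}$ decreases $|k|$. $\square$

## 3 The Optimality Result

The error of best tree approximation is

$$t_n(f;\mathcal A):=\inf\Big\{\Big\|f-\sum_{\lambda\in\mathcal T}c_\lambda\varphi_\lambda\Big\|_2:\ \mathcal T\subset\Lambda(\mathcal A)\text{ a tree},\ |\mathcal T|\le n,\ c_\lambda\in\mathbb R\Big\}.$$

The error $t_n(f)$ of any other system indexed by a tree is defined in the same way. For comparison we recall the earlier result, which we do not use.

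**Theorem 6** ([7, Theorem 4]). *For the band-limited shearlet frame and every $\varepsilon>0$, one has $t_n(f)\le C_\varepsilon n^{-1+\varepsilon}$ uniformly over the star-shaped cartoon images.*

Our main result is the following.

**Theorem 7.**

(i) *In the full frame,*
$$\sup_{f\in\mathcal F}t_n(f;\mathcal A^\infty)\sim n^{-1}\qquad(n\ge1).$$
*The upper bound is achieved by the thresholding procedure of Definition 13.*

(ii) *For every system in $L_2(\mathbb R^2)$ indexed by a tree with one root and at most $D$ children per node, $\sup_{f\in\mathcal F}t_n(f)\gtrsim n^{-1}$.*

We begin with the geometry. Fix $f\in\mathcal F$. For $\lambda\in\Lambda_{j,a}$, the position and direction of the edge relative to $\sigma_\lambda$ are described by

$$y_\lambda(t):=A_\lambda(\gamma(t)-x_\lambda),\qquad\theta_\lambda(t):=\gamma_1'(t)+\tau_\lambda\gamma_2'(t).$$

These functions satisfy

$$y_\lambda'=(4^j\theta_\lambda,\,2^{j+a}\gamma_2'),\qquad|\theta_\lambda|\le2,\qquad|\theta_\lambda'|\le2\nu.\tag{3}$$

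For integers $a\le s\le j$ and $R\ge1$ define

$$\rho_s(\lambda,t):=1+|y_\lambda(t)|+2^{j-s}|\theta_\lambda(t)|,\qquad\rho_s(\lambda):=\min_t\rho_s(\lambda,t),$$

$$\mathcal N_{j,a}(s,R):=\{\lambda\in\Lambda_{j,a}:\rho_s(\lambda)\le R\}.$$

It follows from (3) that

$$\rho_s(\lambda,t)\sim\rho_s(\lambda,t')\qquad\text{if }|t-t'|\le2^{-j-s}.\tag{4}$$

**Lemma 8.** *We have $\big|\overline{\mathcal N_{j,a}(s,R)}\big|\lesssim R^3\,2^{j+2s-a}$, uniformly over all admissible $\mathcal A$ with $a\in\mathcal A_j$.*

*Proof.* We first count the set itself. By (4), each of its elements satisfies $\rho_s(\lambda,t)\le CR$ at one of $O(2^{j+s})$ equally spaced points $t$. Fix such a point.

The condition $|\theta_\lambda(t)|\le CR2^{s-j}$ admits $O(R2^{s-a})$ values of $l$. If $|\gamma_2'(t)|\ge\frac12$, this holds because the slopes $\tau_\lambda$ have spacing $2^{a-j}$. Otherwise $|\theta_\lambda(t)|\ge\frac13$ for all $l$. Then either no $l$ qualifies, or $R2^{s-j}\gtrsim1$ and the total number $2^{j-a+1}$ of shears is $O(R2^{s-a})$. For each $l$, the condition $|y_\lambda(t)|\le CR$ admits $O(R^2)$ values of $k$. Hence

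$$|\mathcal N_{j,a}(s,R)|\lesssim R^32^{j+2s-a}.\tag{5}$$

Now let $\rho_s(\lambda,t)\le R$, and let $\lambda'\in\Lambda_{j',a'}$ be an ancestor of $\lambda$. The number $a'$ is determined by $j$, $a$ and $j'$. By (2),

$$|y_{\lambda'}(t)|\lesssim R,\qquad|\theta_{\lambda'}(t)|\le R2^{s-j}+2^{a'-j'}.$$

Thus $\lambda'\in\mathcal N_{j',a'}(s',CR)$ with $s'=\max\{a',\,s-(j-j')\}\le j'$. For both possible values of $s'$, Lemma 5 gives $2s'-a'\le2s-a$. By (5), there are $O(R^32^{j'+2s-a})$ ancestors at scale $j'$. We sum over $0\le j'\le j$ and add the $O(R^2)$ ancestors in $\Lambda_{-1}$. $\square$

The next lemma bounds the time the edge spends near a shearlet that it meets at a given angle. For $\lambda\in\Lambda_{j,a}$, partition $[0,P]$ into sets $I_a,\dots,I_j$ as follows: $t\in I_s$ if $s$ is the least integer $\ge a$ with $|\theta_\lambda(t)|\le2^{s+1-j}$.

**Lemma 9.** *For $\lambda\in\Lambda_{j,a}$ and $a\le s\le j$,*

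$$\int_0^P(1+|y_\lambda|)^{-3}dt\lesssim2^{-j-a},\qquad\int_{I_s}(1+|y_\lambda|)^{-3}dt\lesssim2^{-j-s}.$$

*Proof.* Split $[0,P]$ into $O(1)$ intervals of length at most $1/(2\nu)$. On each of them $|\gamma(t)-\gamma(t')|\ge|t-t'|/2$. Let $R\ge1$. If $|y_\lambda(t)|\le R$, then $|\gamma(t)-x_\lambda|\lesssim R2^{-j-a}$. So the set $\{|y_\lambda|\le R\}$ is covered by $O(R)$ intervals of length $2^{-j-a}/(4\nu)$. Summation over dyadic $R$ gives the first estimate, and with it the second for $s=a$.

Let $s>a$, so that $|\theta_\lambda|>2^{s-j}$ on $I_s$. If one of the covering intervals meets $I_s$, then by (3) the function $\theta_\lambda$ has constant sign and modulus at least $2^{s-j-1}$ on it. The first component of $y_\lambda$ is then monotone there, with speed at least $2^{j+s-1}$. Therefore $I_s\cap\{|y_\lambda|\le R\}$ has measure $O(R^22^{-j-s})$. We sum over dyadic $R$ again. $\square$

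We turn to the coefficients. As in the shearlet analysis of edges in [10], we pass to a boundary integral. Let $G_\lambda:=\Delta^{-1}\sigma_\lambda$. The matrices $4^{-j}A_\lambda^T$ are bounded, and $|4^{-j}A_\lambda^T\omega|\ge\frac1{64}$ on $\Omega$. Hence

$$\nabla G_\lambda=2^{(a-j)/2}\,\Psi_\lambda(A_\lambda\cdot-k),\qquad G_\lambda=2^{(a-j)/2}4^{-j}\,\Psi^0_\lambda(A_\lambda\cdot-k),\tag{6}$$

where the $\Psi_\lambda^0$ and the components of the $\Psi_\lambda$ form a uniform family.

Let $\mathbf n$ be the outer normal of $B$, and put

$$g:=\Delta f_0+\chi_B\Delta f_1,\qquad F:=f_1(\gamma)\,\mathbf n,\qquad q:=\nabla f_1(\gamma)\cdot\mathbf n.$$

Green's formula gives

$$\langle f,\sigma_\lambda\rangle=\langle g,G_\lambda\rangle+u(G_\lambda),\qquad u(G):=\int_0^P\big(F\cdot\nabla G(\gamma)-q\,G(\gamma)\big)\,dt.\tag{7}$$

The functions $g$, $F$ and $q$ are bounded and $F$ is Lipschitz, all uniformly in $f$. The support of $g$ lies in $[0,1]^2$.

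Let $\gamma_h$ and $F_h$ be the convolutions of $\gamma$ and $F$ with $h^{-1}\phi(\cdot/h)$, where $\phi\in C_c^\infty(\mathbb R)$ is fixed, even and of integral one. For $0<h\le1$,

$$|\gamma_h-\gamma|\lesssim h^2,\qquad|\gamma_h'-\gamma'|\lesssim h,\qquad|\gamma_h^{(r)}|\lesssim h^{2-r}\quad(r\ge2),\tag{8}$$

$$|F_h-F|\lesssim h,\qquad|F_h^{(r)}|\lesssim h^{1-r}\quad(r\ge1).\tag{9}$$

At scale $j$ we approximate the distribution $u$ by

$$u_{j,s}(G):=\int_0^PF_h\cdot\nabla G(\gamma_h)\,dt\quad\text{with }h=2^{-j-s}\qquad(0\le s<j),$$

and we set $u_{j,j}:=u$. The increments are $\delta_{j,0}:=u_{j,0}$ and $\delta_{j,s}:=u_{j,s}-u_{j,s-1}$ for $1\le s\le j$.

**Lemma 10.** *For $\lambda\in\Lambda_{j,a}$, $a\le s\le j$ and every $N\in\mathbb N$,*

$$|u_{j,s}(G_\lambda)|+4^s|\delta_{j,s}(G_\lambda)|\lesssim2^{(a-j)/2}\int_0^P\rho_s(\lambda,t)^{-N}dt.$$

*Proof.* Put $h=2^{-j-s}$.

*Step 1: a model integral.* Let $\Psi$ belong to a uniform family. Let $\alpha$ and $\tilde\gamma$ be smooth and $P$-periodic. Assume that $|\alpha^{(r)}|\lesssim h^{-r}$ for $r\ge0$ and that $\tilde\gamma$ satisfies the bounds (8) in place of $\gamma_h$. We claim that

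$$\Big|\int_0^P\alpha(t)\,\Psi(A_\lambda\tilde\gamma(t)-k)\,dt\Big|\lesssim\int_0^P\rho_s(\lambda,t)^{-N}dt.\tag{10}$$

Let $h'=P/\lceil P/h\rceil$, so that $h\lesssim h'\le h$, and let $t_p=ph'$. Choose $\zeta\in C_c^\infty(-1,1)$ whose integer translates sum to one. The integral on the left of (10) equals $h'\sum_{0\le p<P/h'}J_p$, where

$$J_p=\int\zeta(z)\,\alpha(t_p+h'z)\,\Psi\big(y+(\Theta z,0)+e(z)\big)\,dz.$$

Here $y=y_\lambda(t_p)$, $\Theta=4^jh'\theta_\lambda(t_p)$, and

$$e(z)=A_\lambda\big(\tilde\gamma(t_p+h'z)-\gamma(t_p)-h'z\gamma'(t_p)\big)+\big(0,\,2^{j+a}h'z\gamma_2'(t_p)\big).$$

Since $4^jh^2\le1$ and $2^{j+a}h\le1$, (8) shows that $e$ and each of its derivatives are uniformly bounded on $[-1,1]$. If $|\Theta|\le1$, this gives $|J_p|\lesssim(1+|y|)^{-N}$.

If $|\Theta|>1$, set

$$H(x,z)=\zeta(z)\,\alpha(t_p+h'z)\,(\partial_1^{-2N}\Psi)\big(y+(x,0)+e(z)\big).$$

The derivative of $z\mapsto H(\Theta z,z)$ has integral zero, so $\Theta\int(\partial_xH)(\Theta z,z)\,dz=-\int(\partial_zH)(\Theta z,z)\,dz$. The same holds for every partial derivative of $H$. Applying this $2N$ times yields

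$$J_p=\int(\partial_x^{2N}H)(\Theta z,z)\,dz=\Theta^{-2N}\int(\partial_z^{2N}H)(\Theta z,z)\,dz.$$

The last integrand is supported in $[-1,1]$, and its modulus is

$$\lesssim(1+|y+(\Theta z,0)|)^{-N}\lesssim|\Theta|^N(1+|y|)^{-N}.$$

In both cases, then, $|J_p|\lesssim(1+|y|+|\Theta|)^{-N}\sim\rho_s(\lambda,t_p)^{-N}$. Summing over $p$ and using (4) proves (10).

*Step 2: the case $s<j$.* The bound for $u_{j,s}$, and hence for $\delta_{j,0}$, follows from (6) and (8)–(10). For $s\ge1$ and $0\le\vartheta\le1$ put

$$F^\vartheta=F_{2h}+\vartheta(F_h-F_{2h}),\qquad\gamma^\vartheta=\gamma_{2h}+\vartheta(\gamma_h-\gamma_{2h}).$$

Differentiation in $\vartheta$ shows that $2^{(j-a)/2}\delta_{j,s}(G_\lambda)$ equals

$$\int_0^1\!\!\int_0^P\Big[(F_h-F_{2h})\cdot\Psi_\lambda(A_\lambda\gamma^\vartheta-k)+F^\vartheta\cdot D\Psi_\lambda(A_\lambda\gamma^\vartheta-k)\,A_\lambda(\gamma_h-\gamma_{2h})\Big]dt\,d\vartheta.$$

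The $r$-th derivative of $F_h-F_{2h}$ is $O(h^{1-r})$, and that of $A_\lambda(\gamma_h-\gamma_{2h})$ is $O(4^jh^{2-r})$. Moreover $h\le4^{-s}=4^jh^2$. The inner integral is therefore $4^{-s}$ times a sum of boundedly many integrals of the form (10).

*Step 3: the case $s=j$.* Now $h=4^{-j}$ and $\rho_j(\lambda,t)\sim1+|y_\lambda(t)|$, so no cancellation is needed. The bound for $u_{j,j}=u$ follows from (6), which also settles $j=0$. For $j\ge1$, the term of $\delta_{j,j}$ containing $q$ gains the factor $4^{-j}$ by (6). The remaining terms gain it by the mean value theorem, since $|F-F_{2h}|\lesssim4^{-j}$ and $|A_\lambda(\gamma-\gamma_{2h})|\lesssim4^{-j}$. $\square$

**Corollary 11.** *For $\lambda\in\Lambda_{j,a}$,*

$$|\delta_{j,a}(G_\lambda)|\lesssim2^{-(3j+5a)/2}\rho_a(\lambda)^{-18},\tag{11}$$

$$|u(G_\lambda)|\lesssim2^{-3j/2}\rho_a(\lambda)^{-18}+\sum_{s=a}^j2^{(a-3j)/2-3s}\rho_s(\lambda)^{-18}.\tag{12}$$

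*Proof.* Lemma 10 with $s=a$ and $N=21$, together with Lemma 9, gives (11) and also

$$|u_{j,a}(G_\lambda)|\lesssim2^{-(3j+a)/2}\rho_a(\lambda)^{-18}.$$

It remains to estimate $u-u_{j,a}=\sum_{r=a+1}^j\delta_{j,r}$. Let $t\in I_s$. For $a\le r<s$ we have $\rho_r(\lambda,t)\ge2^{s-r}$. Hence $4^{-r}\rho_r(\lambda,t)^{-3}\le4^{-s}2^{-|r-s|}$ for all $a\le r\le j$. Also $\rho_s(\lambda)\le3+|y_\lambda(t)|$. Therefore

$$\sum_{r=a}^j4^{-r}\rho_r(\lambda,t)^{-24}\lesssim4^{-s}\rho_s(\lambda)^{-18}(1+|y_\lambda(t)|)^{-3}\qquad(t\in I_s).$$

Integrate over $I_s$ using Lemma 9 and sum over $s$. Lemma 10 with $N=24$ then gives (12). $\square$

Next we count large coefficients together with their ancestors. For $m\in\mathbb R$ and a sequence $c$ indexed by a subset of $\Lambda(\mathcal A)$, let

$$\eta_m:=2^{-3m/2},\qquad T(c,m):=\big|\overline{\{\lambda:|c_\lambda|\ge\eta_m\}}\big|.$$

Since $\eta_{m+1}\le\eta_m/2$,

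$$T(c+c',m)\le T(c,m+1)+T(c',m+1).\tag{13}$$

Sorting the entries by size gives

$$\sum_\lambda\min\{|c_\lambda|,\eta_m\}^2\le\sum_{i\ge0}8^{-m-i}\,T(c,m+i+1).\tag{14}$$

**Lemma 12.** *For all $m\in\mathbb R$, $j\ge0$ and $a\in\mathcal A_j$,*

$$T\big((u(G_\lambda))_{\lambda\in\Lambda_{j,a}},m\big)\lesssim2^{m-2a/3}+2^{j+a+(m-j)/4},\tag{15}$$

$$T\big((\langle g,G_\lambda\rangle)_{\lambda\in\Lambda_{j,a}},m\big)\lesssim\min\{2^{m/2+2j},\,2^{9m/4-5j}\}\le2^{m-|m-4j|/2},\tag{16}$$

$$T\big((\langle f,\sigma_k\rangle)_{k\in\Lambda_{-1}},m\big)\lesssim2^{m/2}.\tag{17}$$

*Proof.* For (15), put $\kappa=2^{-3j/2}/\eta_m$ and $\kappa_s=2^{(a-3j)/2-3s}/\eta_m$. Let $\epsilon>0$ be a small constant, and let $E$ be the union of the following sets:

- $\mathcal N_{j,a}\big(a,(\kappa/\epsilon)^{1/18}\big)$, if $\kappa\ge\epsilon$;
- $\mathcal N_{j,a}\big(s,(\kappa_s/\epsilon)^{1/9}\big)$, for each $s\in\{a,\dots,j\}$ with $\kappa_s\ge\epsilon$.

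The $\kappa_s$ form a geometric sequence with ratio $1/8$. So for $\lambda\notin E$, (12) gives

$$|u(G_\lambda)|/\eta_m\lesssim\epsilon+\sum_{\kappa_s<\epsilon}\kappa_s+\sum_{\kappa_s\ge\epsilon}\epsilon^2/\kappa_s\le4\epsilon.$$

Fix $\epsilon$ so small that $|u(G_\lambda)|<\eta_m$ outside $E$. Lemma 8 and the identity $2^{j+2s-a}=2^{m-2a/3}\kappa_s^{-2/3}$ yield

$$|\overline E|\lesssim\kappa^{1/6}2^{j+a}+2^{m-2a/3}\sum_{\kappa_s\ge\epsilon}\kappa_s^{-1/3}.$$

The last sum is bounded and $\kappa^{1/6}=2^{(m-j)/4}$. This proves (15).

For (16) we use two consequences of (1) and (6):

$$\sum_{\lambda\in\Lambda_{j,a}}|\langle g,G_\lambda\rangle|^2\lesssim2^{-8j},\qquad|\langle g,G_\lambda\rangle|\lesssim\big(1+2^j\operatorname{dist}(x_\lambda,[0,1]^2)\big)^{-6}.\tag{18}$$

By the second bound and Lemma 5, all indices with $|\langle g,G_\lambda\rangle|\ge\eta_m$, and all their ancestors, satisfy $|x_\lambda|\lesssim R:=\max\{1,2^{m/4-j}\}$. A layer at scale $i$ contains $O(R^216^i)$ such indices, and $\Lambda_{-1}$ contains $O(R^2)$.

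If $m\ge4j$, the total is $O(R^216^j)=O(2^{m/2+2j})$. If $m<4j$, then $R=1$, and by (18) the number of large entries is $O(X)$ with $X=2^{3m-8j}$. The number of their ancestors at scale $i\ge 0$ is then $\lesssim\min\{16^i,X\}\le2^iX^{3/4}$. There are $O(1)$ ancestors in $\Lambda_{-1}$, and none unless $X\gtrsim1$. The total is $O(2^jX^{3/4})=O(2^{9m/4-5j})$. In each case we have obtained the smaller of the two terms in (16).

Finally, (17) follows from $|\langle f,\sigma_k\rangle|\lesssim(1+|k|)^{-6}$. $\square$

The first term in (15) decreases with $a$ and the second increases. This dictates the choice of layers.

**Definition 13.** Let $\mathcal A$ be admissible and let $m\ge0$ be an integer. Put

$$a_m(j):=\max\{a\in\mathcal A_j:2a\le m-j\}\quad(0\le j\le m),\qquad\Lambda^m:=\Lambda_{-1}\cup\bigcup_{j=0}^m\Lambda_{j,a_m(j)}.$$

These do not depend on $f$. The retained indices, their tree and the *tree approximant* are

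$$\Lambda(f,m):=\{\lambda\in\Lambda^m:|\langle f,\sigma_\lambda\rangle|\ge\eta_m\},\qquad\mathcal T(f,m):=\overline{\Lambda(f,m)},$$

$$\mathcal S(f,m):=\sum_{\lambda\in\Lambda(f,m)}\langle f,\sigma_\lambda\rangle\sigma_\lambda .$$

Each $\sigma_\lambda$ is a multiple of $\varphi_\lambda$, so $\mathcal S(f,m)$ lies in the span of the frame elements indexed by $\mathcal T(f,m)$.

**Lemma 14.** *Let $\Gamma(m):=\sum_{j=0}^m2^{-2a_m(j)/3}$. Uniformly over $f\in\mathcal F$,*

$$|\mathcal T(f,m)|\lesssim2^m\,\Gamma(m),\qquad\|f-\mathcal S(f,m)\|_2\lesssim2^{-m}\,\Gamma(m)^{1/2}.$$

*Proof.* For $\mu\in\mathbb R$ let

$$\beta_{j,a}(\mu):=2^{\mu-2a/3}+2^{j+a+(\mu-j)/4}+\min\{2^{\mu/2+2j},2^{9\mu/4-5j}\},$$

$$\beta(\mu):=2^{\mu/2}+\sum_{j=0}^m\beta_{j,a_m(j)}(\mu).$$

For $x\ge0$ we have

$$2^{x/4}\beta(\mu)\le\beta(\mu+x)\le2^{9x/4}\beta(\mu),\tag{19}$$

and the same holds for each $\beta_{j,a}$. Since $2a_m(j)\le m-j$ and $\Gamma(m)\ge1$,

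$$\beta(m)\le2^{m/2}+2^m\sum_{j=0}^m\big(2^{-2a_m(j)/3}+2^{-(m-j)/4}+2^{-|m-4j|/2}\big)\lesssim2^m\Gamma(m).$$

Let $c=(\langle f,\sigma_\lambda\rangle)_{\lambda\in\Lambda^m}$. By (7), (13) and Lemma 12,

$$T(c,\mu)\lesssim\beta(\mu)\qquad(\mu\in\mathbb R).\tag{20}$$

The case $\mu=m$ is the first assertion. As $2^{9/4}<8$, (14) and (19) give

$$\sum_{\lambda\in\Lambda^m}\min\{|c_\lambda|,\eta_m\}^2\lesssim8^{-m}\beta(m)\lesssim4^{-m}\Gamma(m).\tag{21}$$

For the scales $j>m$ we use the layers $\Lambda_{j,0}$. By (12) and (18), all coefficients of $f$ in $\Lambda_{j,0}$ are $O(\eta_j)$. The preceding argument, applied to this one layer at the threshold $\eta_j$, therefore gives

$$\sum_{\lambda\in\Lambda_{j,0}}|\langle f,\sigma_\lambda\rangle|^2\lesssim8^{-j}\beta_{j,0}(j)\lesssim4^{-j}.\tag{22}$$

By (1), the $\sigma_\lambda$ with $\lambda\in\Lambda^m\cup\bigcup_{j>m}\Lambda_{j,0}$ form a Parseval frame. So $\|f-\mathcal S(f,m)\|_2^2$ is at most the sum of the squares of the omitted coefficients. By (21) and (22), this sum is $O(4^{-m}\Gamma(m))$. $\square$

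For the lower bounds we use the hypercube method; compare [5, 12].

**Lemma 15.** *For every square number $N\ge1$ there are $2^N$ functions in $\mathcal F$, of common norm $r_N\sim N^{-1}$, such that no ball of radius $r_N/4$ in $L_2$ contains more than $2^{N/2}$ of them.*

*Proof.* Divide $[0,1]^2$ into $N$ congruent squares. In the $i$-th square place a rescaled copy $h_i$ of a fixed smooth bump, with amplitude a small constant times $N^{-1}$. All sums $\sum\pm h_i$ belong to $\mathcal F$, with $f_1=0$, and have norm $r_N=\sqrt N\|h_1\|_2\sim N^{-1}$. Two such sums at distance at most $r_N/2$ differ in at most $N/16$ signs. Finally, $\sum_{i\le N/16}\binom Ni\le2^{N/2}$. $\square$

*Proof of Theorem 7.* For $\mathcal A^\infty$ we have $a_m(j)=\min\{j,\lfloor(m-j)/2\rfloor\}$. Hence

$$\Gamma(m)\le\sum_{j=0}^m\big(2^{-2j/3}+2^{-(m-j-1)/3}\big)\lesssim1.$$

By Lemma 14, $|\mathcal T(f,m)|\le C2^m$ and $\|f-\mathcal S(f,m)\|_2\lesssim2^{-m}$. For $n\ge C$ take the largest $m$ with $C2^m\le n$. For smaller $n$ use $t_n(f;\mathcal A^\infty)\le\|f\|_2\le2$. This proves the upper bound in (i). By Lemma 5, the lower bound is a special case of (ii).

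To prove (ii), describe a tree by listing, in breadth-first order, which children of each node it contains. This shows that at most $2^{Dn+1}$ trees have at most $n$ nodes. Each spans a space of real dimension at most $2n$, even if complex scalars are allowed. The ball of radius $r_N$ about $0$ in such a space has an $r_N/8$-net with at most $17^{2n}$ points.

Suppose that every function of Lemma 15 has $t_n(f)\le r_N/8$. Its orthogonal projection onto a best space has norm at most $r_N$, so the function lies within $r_N/4$ of a net point. Therefore

$$2^N\le2^{Dn+1}\,17^{2n}\,2^{N/2}.$$

This fails for a suitable square number $N\sim n$. For that $N$, some $f\in\mathcal F$ has $t_n(f)>r_N/8\gtrsim n^{-1}$. $\square$

### 3.1 Tree Approximation for other Systems

The full frame has $j+1$ layers at scale $j$, so some of its weights must be small. Most of the gain is already available with a bounded number of layers. For integers $j\ge0$ put

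$$L(j):=\min\{j,\lceil3\log_2(1+j)\rceil\}.$$

The minimum equals the first term for $j\le11$ and the second for $j\ge11$. It follows that $L(j+1)-L(j)\in\{0,1\}$, and the iterates $L^i$ inherit this property. (Here $L^0$ is the identity.) So for every $K\ge1$ the sequence

$$\mathcal A_j^K:=\{0\}\cup\{L^i(j):1\le i<K\}$$

is admissible. With the weights $w_{j,a}=|\mathcal A_j^K|^{-1/2}\ge K^{-1/2}$, all elements of the Parseval frame $\Sigma(\mathcal A^K)$ have norm $\sim1$. Let $\log_{(K)}$ be the $K$-fold iterate of $x\mapsto\log(2+x)$.

**Theorem 16.** *For each fixed $K\ge1$,*

$$\sup_{f\in\mathcal F}t_n(f;\mathcal A^K)\lesssim n^{-1}\big(\log_{(K)}n\big)^{3/2}.$$

*The bound is achieved by the procedure of Definition 13.*

*Proof.* We estimate $\Gamma(m)$ using $2^{-2L(r)/3}\lesssim(1+r)^{-2}$. For $0\le j\le m$ let $x=(m-j)/2$. Let $i$ be the least index in $\{1,\dots,K-1\}$ with $L^i(j)\le x$, if there is one. In that case $a_m(j)=L^i(j)$.

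- If $i=1$, then $2^{-2a_m(j)/3}\lesssim(1+j)^{-2}$.
- If $i\ge2$, then $L^{i-1}(j)>x$. Hence $a_m(j)\ge L(\lfloor x\rfloor)$ and $2^{-2a_m(j)/3}\lesssim(1+m-j)^{-2}$.
- If there is no such $i$, then $x\le L^{K-1}(m)$. This happens for at most $1+2L^{K-1}(m)$ values of $j$.

Thus $\Gamma(m)\lesssim1+L^{K-1}(m)$.

Given a large $n$, put $\Gamma^*=1+L^{K-1}(\lceil\log_2n\rceil)$, so that $\Gamma^*\lesssim\log_{(K)}n$. Let $m$ be the largest integer with $C2^m\Gamma^*\le n$, where $C\ge1$ is a sufficiently large constant. Then $m\le\log_2n$ and $\Gamma(m)\lesssim\Gamma^*$. Lemma 14 gives $|\mathcal T(f,m)|\le n$ and an error $\lesssim2^{-m}(\Gamma^*)^{1/2}\lesssim(\Gamma^*)^{3/2}/n$. Bounded $n$ are covered by $\|f\|_2\le2$. $\square$

For $K=1$, trees of ordinary shearlets thus satisfy the bound $n^{-1}(\log n)^{3/2}$ that [9] gives without a tree constraint. A second length at each scale improves this to $n^{-1}(\log\log n)^{3/2}$.

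### 3.2 A Single Sparse Expansion

The layers used by $\mathcal S(f,m)$ change with $m$. If the coefficients may be chosen with knowledge of the edge, one expansion serves all accuracies.

**Theorem 17.** *Every $f\in\mathcal F$ has an expansion $f=\sum_\lambda c_\lambda\varphi_\lambda$ in the Parseval frame $\Sigma(\mathcal A^\infty)$ in which the $n$-th largest of the $|c_\lambda|$ is $\lesssim n^{-3/2}$. For $m\ge0$, the nested trees $\mathcal T_m=\overline{\{\lambda:|c_\lambda|\ge\eta_m\}}$ satisfy*

$$|\mathcal T_m|\lesssim2^m,\qquad\Big\|f-\sum_{\lambda\in\mathcal T_m}c_\lambda\varphi_\lambda\Big\|_2\le\Big(\sum_{\lambda\notin\mathcal T_m}|c_\lambda|^2\Big)^{1/2}\lesssim2^{-m}.$$

*Proof.* Let $\delta$ be a compactly supported distribution. Define $\tilde\delta\in L_2$ by letting its Fourier transform be $-\hat\delta(\xi)/(4\pi^2|\xi|^2)$ on the support of $W(4^{-j}\cdot)$ and zero elsewhere. Then $\delta(G_\lambda)=\langle\tilde\delta,\sigma_\lambda\rangle$ for all $\lambda$ at scale $j$. By (1), the sum $\sum_{\lambda\in\Lambda_{j,a}}\delta(G_\lambda)\sigma_\lambda$ does not depend on $a$.

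In (7) we may therefore expand each term of $u=\sum_{a=0}^j\delta_{j,a}$ in its own layer:

$$\Pi_jf=\sum_{\lambda\in\Lambda_{j,0}}\langle g,G_\lambda\rangle\sigma_\lambda+\sum_{a=0}^j\sum_{\lambda\in\Lambda_{j,a}}\delta_{j,a}(G_\lambda)\sigma_\lambda.\tag{23}$$

Accordingly let $c=c'+c''$, where

- $c'_\lambda=w_{j,a}^{-1}\delta_{j,a}(G_\lambda)$ on $\Lambda_{j,a}$;
- $c''_\lambda=w_{j,0}^{-1}\langle g,G_\lambda\rangle$ on $\Lambda_{j,0}$, and $c''_k=\langle f,\sigma_k\rangle$ on $\Lambda_{-1}$;
- all other entries are zero.

Since $w_{j,0}^2\ge\frac12$, (16) and (17) give $T(c'',m)\lesssim2^m$ for $m\ge0$.

Since $w_{j,a}^2\ge2^{-a-1}$, (11) gives $|c'_\lambda|\lesssim2^{-3j/2-2a}\rho_a(\lambda)^{-18}$. Put $\kappa_{j,a}=2^{-3j/2-2a}/\eta_m$. An index $\lambda\in\Lambda_{j,a}$ can satisfy $|c'_\lambda|\ge\eta_m$ only if $\kappa_{j,a}\gtrsim1$ and $\lambda\in\mathcal N_{j,a}(a,C\kappa_{j,a}^{1/18})$. By Lemma 8,

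$$T(c',m)\lesssim\sum_{a\ge0}\ \sum_{j:\,\kappa_{j,a}\gtrsim1}\kappa_{j,a}^{1/6}\,2^{j+a}=2^m\sum_{a\ge0}2^{-a/3}\sum_{j:\,\kappa_{j,a}\gtrsim1}\kappa_{j,a}^{-1/2}\lesssim2^m.$$

By (13), $T(c,m)\lesssim2^m$ for $m\ge0$. As $c$ is uniformly bounded, this gives the decay $n^{-3/2}$. In particular $c\in\ell_2$, so the series converges unconditionally, and by (23) its sum is $f$. The tail estimate follows from (14). $\square$

## 4 Applications in Image Coding

An encoder $E$ assigns a finite bit string to each $f\in\mathcal F$, and a decoder $\mathcal D$ assigns a function in $L_2$ to each string. The *length* $M(E)$ is the largest number of bits in $E(f)$ over $f\in\mathcal F$. The *distortion* is $\sup_{f\in\mathcal F}\|f-\mathcal D(E(f))\|_2$. The codes of [7] have distortion $O(M^{-1+\varepsilon})$. Combining the tree coding idea of [4] with Definition 13 removes the $\varepsilon$. Our tree has a single root, so compactly supported frame elements are not needed.

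**Theorem 18.** *For each integer $m\ge0$, coding the tree $\mathcal T(f,m)$ of the full frame and quantizing the retained coefficients with step $\eta_m$ gives a code for $\mathcal F$ of length $\lesssim2^m$ and distortion $\lesssim2^{-m}$. Every code for $\mathcal F$ of length at most $M$, where $M\ge1$, has distortion $\gtrsim M^{-1}$.*

*Proof.* Let $c_\lambda=\langle f,\sigma_\lambda\rangle$ for $\lambda\in\Lambda^m$. Put $z_\lambda=\operatorname{sgn}(c_\lambda)\lfloor|c_\lambda|/\eta_m\rfloor$ for $\lambda\in\Lambda^m$, and $z_\lambda=0$ for all other indices. Then $z$ is supported in $\Lambda(f,m)$.

The encoder first sends one bit to say whether $\mathcal T(f,m)$ is empty. It then traverses the tree in breadth-first order. For each node it sends $32$ bits marking the children that belong to the tree, followed by $z_\lambda$ in a prefix code of length $O(1+\log(1+|z_\lambda|))$.

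For the full frame, $\beta(m)\lesssim2^m$. By (19) and (20),

$$\sum_\lambda\log(1+|z_\lambda|)\lesssim\sum_{i\ge0}T(c,m-i)\lesssim\sum_{i\ge0}2^{-i/4}\beta(m)\lesssim2^m.$$

Since also $|\mathcal T(f,m)|\lesssim2^m$, the length of the code is $O(2^m)$.

The decoder returns $\sum_\lambda\eta_mz_\lambda\sigma_\lambda$. On $\Lambda^m$ we have $|c_\lambda-\eta_mz_\lambda|\le\min\{|c_\lambda|,\eta_m\}$. As in the proof of Lemma 14, (21) and (22) show that the distortion is $O(2^{-m})$.

Conversely, a code of length at most $M$ has fewer than $2^{M+1}$ outputs. Choose a square number $N\sim M$ with $N>2(M+1)$. By Lemma 15, the balls of radius $r_N/4$ around the outputs cannot cover $\mathcal F$. So the distortion is at least $r_N/4\gtrsim M^{-1}$. $\square$

Let $H_\varepsilon$ be the Kolmogorov entropy of $\mathcal F$, that is, the binary logarithm of the least number of $L_2$-balls of radius $\varepsilon$ that cover $\mathcal F$.

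**Corollary 19.** *As $\varepsilon\to0$ we have $H_\varepsilon\sim\varepsilon^{-1}$, and the codes of Theorem 18 reach distortion $\varepsilon$ with $O(H_\varepsilon)$ bits.*

*Proof.* For a suitable $m$ with $2^m\sim\varepsilon^{-1}$, the code has distortion at most $\varepsilon$ and length $O(\varepsilon^{-1})$. Its outputs are the centers of a covering, so $H_\varepsilon\lesssim\varepsilon^{-1}$. Conversely, numbering the balls of a minimal covering gives a code of length $\lceil H_\varepsilon\rceil$ and distortion at most $\varepsilon$. The lower bound of Theorem 18 then gives $H_\varepsilon\gtrsim\varepsilon^{-1}$. $\square$

Entropy estimates of this kind are classical; see [12] and [3]. What is new here is that thresholding and quantizing shearlet coefficients reaches this order up to a constant factor, without locating the edge.
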